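# On Nonlinear Associative Recall with Growing Degree

Claude

*Autonomous unpublished manuscript*

## Abstract

The iteration of Poggio (1975) finds the least squares polynomial association of degree $k$ between keys and outputs by sweeping repeatedly through the degrees $0,\dots,k$ and correcting one homogeneous term at a time. Here the top degree $k_N$ may increase with the number $N$ of the sweep, and the data may have any distribution with finite moments. If $\sum 1/(N(k_N+1))$ diverges, the iteration converges in mean square to the optimal estimator. For bounded keys and unbounded degree, the limit is optimal among all measurable mappings. For polynomial outputs the error decays exponentially in the partial sums of the series. Both the condition and the order of this exponent are sharp, provided that the keys have at least four components and that the degree rises between sweeps $N$ and $cN$, for a fixed $c$ and all large $N$. In particular, with $k_N=\lfloor(\log N)^\alpha\rfloor$, $\alpha>0$, the iteration converges for all data if and only if $\alpha\le1$. With $k_N=N$ there are a compactly supported distribution of keys in $\mathbb R^4$ and a homogeneous polynomial output for which 99% of the error remains forever.

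## 1. Introduction

An associative memory should return an output $y\in\mathbb R^m$ when it is given a key $x\in\mathbb R^r$. Poggio (1975) considered memories of the form

$$L_0+L_1(x)+L_2(x,x)+\dots+L_k(x,\dots,x), \tag{1.1}$$

with $L_j$ a $j$-linear mapping; I take $L_0$ to be a constant vector. His main result (Theorem 4.2 there) concerns finitely many data and a fixed $k$. It says that optimal corrections of the single terms, repeated cyclically, lead to the optimal estimator of degree $k$.

The reason for using (1.1) is that polynomials approximate all continuous mappings on compact sets. To profit from this, one must let the degree grow. It is therefore natural to raise the degree while the iteration runs, and to ask how fast this may be done without losing convergence.

Let $(x,y)$ be a random pair such that $x$ has finite moments of all orders and $y$ has a finite second moment. Finite data matrices correspond to the uniform distribution on their columns. In the Hilbert space of square integrable outputs, let $V_j$ be the finite-dimensional space of the *forms* $L_j(x,\dots,x)$ of degree $j$, and let $P_j$ be the orthogonal projection on it. The optimal correction of degree $j$ to an error $E$ is $P_jE$.

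A *schedule* is a nondecreasing sequence of integers $k_N\ge0$. The estimate $y_N$ after $N$ sweeps is defined by $y_0=0$ and

$$y-y_N=T_N(y-y_{N-1}),\qquad T_N=(I-P_{k_N})\cdots(I-P_1)(I-P_0). \tag{1.2}$$

The *optimal estimator* $\hat y$ is the projection of $y$ on the closed span of all the $V_j$ that the schedule uses. I say that a schedule *always converges* if $\|y_N-\hat y\|\to0$ for all data. The relevant quantity turns out to be

$$\Lambda(M,N)=\sum_{M<t\le N}\frac1{(t+1)(k_t+1)}, \tag{1.3}$$

an empty sum being zero.

Theorem 2.1 shows that a schedule always converges if $\Lambda(0,\infty)=\infty$, and it gives an explicit error bound. Poggio's theorem is the case of finite data and constant $k_N$. The converse is proved for $r\ge4$ and for schedules that satisfy, with some integer $c\ge2$,

$$k_{cN}>k_N\quad\text{for all large }N. \tag{1.4}$$

Under these assumptions, the worst relative error on forms of a fixed, sufficiently high degree lies between two exponentials in $\Lambda(0,N)$, and convergence can fail whenever the series is finite (Theorems 5.1 and 5.2). One also obtains an exact description of the growth bounds on the degree that guarantee convergence, with no hypothesis like (1.4) (Theorem 5.3).

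For fixed $k$, (1.2) is the method of cyclic projections. Its convergence is due to Halperin (1962), and Sakai (1995) extended it to quasi-periodic orders of finitely many subspaces. Rates were obtained by Borodin and Kopecká (2020), Evron *et al.* (2022), Reich and Zalas (2023), Swartworth *et al.* (2023), and Yu and Diakonikolas (2026). These rates concern a fixed finite family, and I do not improve them for constant $k$.

For infinitely many subspaces, Kwapień and Mycielski (2001) studied a single pass through a sequence of hyperplanes. Eskandari and Moslehian (2024, 2026) proved weak convergence for special orders, and norm convergence under further hypotheses on the subspaces. Ando, Miyamoto, and Ozawa (2024) proved norm convergence for products of decreasing positive contractions, but the $T_N$ are in general not self-adjoint. Products of projections that diverge in norm were constructed by Paszkiewicz (2012) and by Kopecká and Müller (2014). In those examples both the subspaces and their order are chosen freely. Here the order is prescribed, and the subspaces must be the spaces of forms of one distribution of keys. I know of no earlier determination of the critical growth in (1.2), even for arbitrary subspaces.

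Section 2 proves convergence. Section 3 shows that keys in $\mathbb R^4$ can imitate a large class of abstract sequences of subspaces. Section 4 constructs a sequence in this class on which the iteration is slow, and Section 5 combines the two constructions.

Throughout, $\|\cdot\|$ is the Hilbert space norm or the operator norm, $A^*$ is the transpose of $A$, and $P_W$ is the orthogonal projection on $W$. A *step* is the application of one factor of $T_N$.

## 2. The Iteration Method with Growing Degree

The proof below tests the error against its own expansion in past corrections. This device comes from greedy approximation (DeVore and Temlyakov, 1996) and was applied to cyclic projections by Borodin and Kopecká (2020). I combine it with the telescoping argument familiar from Hardy's inequality.

**Theorem 2.1**

*Let $v=v_0+\dots+v_p$ with $v_j\in V_j$, and let $M\ge0$ satisfy $k_{M+1}\ge p$. Then for every $N$*

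$$\|\hat y-y_N\|\le\|\hat y-v\|+\Big(\|v\|^2+\tfrac12\sum_j\|v_j\|^2\Big)^{1/2}e^{-\Lambda(M,N)/12}. \tag{2.1}$$

*Consequently, a schedule with $\Lambda(0,\infty)=\infty$ always converges. If in addition the keys are bounded and $k_N\to\infty$, the limit is the conditional expectation of $y$ given $x$.*

*Proof:* The vector $y-\hat y$ is fixed by every step, so $\hat y-y_N=T_N\cdots T_1\hat y$. Since the $T_N$ are contractions, it suffices to estimate $u_N=T_N\cdots T_1v$.

Let $d_{N,j}\in V_j$ be the vector subtracted from this orbit at degree $j$ of sweep $N$, with $d_{N,j}=0$ for $j>k_N$. Define $D_N\ge0$ and $S_N$ by

$$D_N^2=\sum_j\|d_{N,j}\|^2=\|u_{N-1}\|^2-\|u_N\|^2,\qquad S_N=\Big(\sum_j\|v_j\|^2\Big)^{1/2}+\sum_{t=1}^ND_t .$$

Just after the step of degree $j$, the orbit is orthogonal to $V_j$. Hence $P_ju_N=-P_j\sum_{i>j}d_{N,i}$ for $j\le k_N$, and

$$\sum_{j\le k_N}\|P_ju_N\|^2\le(k_N+1)^2D_N^2 .$$

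For $N>M$ we have $u_N=\sum_{j\le k_N}v_{N,j}$, where $v_{N,j}=v_j-\sum_{t\le N}d_{t,j}\in V_j$ and $v_j=0$ for $j>p$. The triangle inequality gives $\sum_j\|v_{N,j}\|^2\le S_N^2$. Therefore

$$\|u_N\|^2=\sum_{j\le k_N}\langle P_ju_N,v_{N,j}\rangle\le(k_N+1)D_NS_N\qquad(N>M). \tag{2.2}$$

Put $a_N=S_N/(N+1)$ and $\Phi_N=\|u_N\|^2+\frac12(N+1)a_N^2$. From $Na_{N-1}=Na_N+(a_N-D_N)$ one gets

$$Na_{N-1}^2\ge Na_N^2+2a_N(a_N-D_N).$$

Thus, for all $N\ge1$,

$$\Phi_{N-1}-\Phi_N\ge D_N^2-a_ND_N+\tfrac12a_N^2\ge\tfrac15\big(a_ND_N+\tfrac12a_N^2\big). \tag{2.3}$$

The last inequality holds because $D^2-\frac65aD+\frac25a^2$ is positive definite. In particular, $\Phi_N$ never increases.

By (2.2), for $N>M$ the last bracket in (2.3) is at least $\tau\Phi_N$, where $\tau=1/((N+1)(k_N+1))\le\frac12$. Since $1+\tau/5\ge e^{\tau/6}$, it follows that $\Phi_N\le\Phi_0e^{-\Lambda(M,N)/6}$. This proves (2.1).

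By its definition, $\hat y$ is a limit of vectors $v$ to which (2.1) applies, and convergence follows. For bounded keys, the polynomials are dense among the square integrable functions of $x$. This gives the last assertion. ∎

For constant $k$, the space $V_0+\dots+V_k$ has finite dimension, so the powers of the sweep tend to zero on it geometrically. The corrections are then summable, and so are their coefficient arrays of minimal norm. This recovers the convergence of the mappings $L_0,\dots,L_k$ in Poggio's theorem.

## 3. Coding Subspaces by Keys

The proof of Theorem 2.1 used no property of polynomials. One might hope that the algebraic relations between the $V_j$ allow the degree to grow faster. This section shows that four key components already leave these spaces a great deal of freedom. From now on the outputs are scalar.

Let $\delta_1,\delta_2,\dots$ be the standard basis of $\ell^2$. I call a sequence of subspaces $W_0,W_1,\dots$ a *chain family* if each $W_j$ is spanned by a possibly empty set of unit vectors, its *blocks*, with the following properties.

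I) The supports of the blocks of $W_j$ are disjoint intervals of integers contained in $[1,j/5]$.

II) For odd $j$, these supports are single points.

III) Each $\delta_i$ is a block of $W_j$ for all but finitely many $j$.

**Theorem 3.1**

*For every chain family and all numbers $\varepsilon_i>0$ there are a distribution $\mu$ of keys, with compact countable support in $\mathbb R^4$, and an isometric embedding of $\ell^2$ in $L^2(\mu)$, such that*

$$\|(P_j-P_{W_j})\delta_i\|\le\varepsilon_i\qquad\text{for all }i\ge1,\ j\ge0. \tag{3.1}$$

*Proof:* a) *The keys.* Consider the tree with vertices $i$ and $i'$ ($i\ge1$) and edges $\{i,i+1\}$ and $\{i,i'\}$. These two edges are said to *start* at $i$. Assign to the vertices unit vectors $\xi_v\in\mathbb R^4$, any four of which are independent. Normalized points of the curve $(1,t,t^2,t^3)$ will do. Put

$$x_i=\rho_i\xi_i,\qquad x_{i'}=\rho_i\xi_{i'},$$

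where $\rho_1\ge\rho_2\ge\dots>0$ will be chosen last.

Give $x_i$ the mass $\mu_i=\min(\varepsilon_i^2,2^{-i-1})$, and identify $\delta_i$ with the indicator of $x_i$ divided by $\sqrt{\mu_i}$. The points $x_{i'}$ get no mass.

Each edge $\sigma=\{i,v\}$ starting at $i$ will carry a number $R_\sigma\ge1$ and a finite set $Z_\sigma$ of nonzero reals. Each $z\in Z_\sigma$ has an integer *level* $\ell(z)\ge1$ and gives an auxiliary key

$$R_\sigma(x_i+zx_v)\quad\text{of mass}\quad R_\sigma^{\,1-2\ell(z)}. \tag{3.2}$$

All these keys are distinct. The $R_\sigma$ will be so large that the auxiliary keys of the two edges starting at $i$ have total mass at most $2^{-i-1}$. The remaining mass is put at the origin. Since $W_0=0$ and $\|P_0\delta_i\|=\sqrt{\mu_i}$, (3.1) holds for $j=0$.

For a form $F$ of degree $j\ge1$, write $\varphi_\sigma(s,t)=F(sx_i+tx_v)$. The key (3.2) contributes to $\|F\|^2$ the amount

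$$R_\sigma^{\,1+2(j-\ell(z))}\varphi_\sigma(1,z)^2. \tag{3.3}$$

The factor in front is at least $R_\sigma$ if $\ell(z)\le j$, and at most $1/R_\sigma$ otherwise.

b) *The sets $Z_\sigma$.* Let $Z_\sigma(j)$ be the set of elements of level at most $j$. These sets are constructed for $j=1,2,\dots$ in turn, starting from $Z_\sigma(0)=\emptyset$.

Call $i$ *hidden* at degree $j$ if it lies in the support of no block of $W_j$. In that case, for $\sigma=\{i,i'\}$, add elements of level $j$ until $|Z_\sigma(j)|=j+1$. Otherwise add none, so that $|Z_\sigma(j)|\le j$.

Call $\sigma=\{i,i+1\}$ *tied* at degree $j$ if both ends lie in the support of one block $g$ of $W_j$. In that case add elements of level $j$ so that

$$|Z_\sigma(j)|=j,\qquad\prod_{z\in Z_\sigma(j)}(-z)=\frac{g_i\sqrt{\mu_{i+1}}}{g_{i+1}\sqrt{\mu_i}}. \tag{3.4}$$

By II), at least two elements are added. The product can therefore be prescribed while the elements remain distinct. If $\sigma$ is not tied, add none, so that $|Z_\sigma(j)|\le j-1$.

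By III), every $Z_\sigma$ is finite. In c) and d), "fixed" means independent of all the $R_\sigma$ and $\rho_i$.

c) *Forms nearly satisfy the equations of $W_j$.* Let $F$ be a form of degree $j$. If $i$ is hidden, put $\psi=\delta_i$ and $\sigma=\{i,i'\}$. By Lagrange interpolation, $\langle F,\psi\rangle=\sqrt{\mu_i}\,\varphi_\sigma(1,0)$ is a fixed linear combination of the values $\varphi_\sigma(1,z)$, $z\in Z_\sigma(j)$.

If $\sigma=\{i,i+1\}$ is tied by $g$, put $\psi=g_{i+1}\delta_i-g_i\delta_{i+1}$. The polynomial

$$\varphi_\sigma(1,t)-\varphi_\sigma(0,1)\prod_{z\in Z_\sigma(j)}(t-z)$$

has degree less than $j$ and agrees with $\varphi_\sigma(1,t)$ on $Z_\sigma(j)$. By (3.4), its value at $t=0$ is $\langle F,\psi\rangle/(g_{i+1}\sqrt{\mu_i})$. So $\langle F,\psi\rangle$ is again a fixed linear combination of the values on $Z_\sigma(j)$.

In both cases, (3.3) shows that $\|P_j\psi\|$ is at most a fixed multiple of $R_\sigma^{-1/2}$. Now $(I-P_{W_j})\delta_i$ either equals $\delta_i$, with $i$ hidden, or is a fixed combination of the vectors $\psi$ of the block containing $i$. Each edge occurs in this way for only finitely many pairs $(i,j)$. Taking each $R_\sigma$ large enough, we get

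$$\|P_j(I-P_{W_j})\delta_i\|\le\varepsilon_i/2\qquad(i,j\ge1), \tag{3.5}$$

whatever the $\rho_i$ are.

d) *Blocks are nearly forms.* Let $g$ be a block of $W_j$, so that $j\ge5$. Put $h_j=\lfloor j/5\rfloor+1$ and $\varepsilon(g)=\frac12\min\{\varepsilon_i:g_i\ne0\}$.

For every edge $\sigma$ starting at an index at most $h_j$, choose a fixed binary form $\varphi_\sigma$ of degree $j$ that has the value $g_i/\sqrt{\mu_i}$ at each unprimed end $i$ and vanishes at $(1,z)$ for $z\in Z_\sigma(j)$. There are three cases.

- If $\sigma$ misses the support of $g$, take $\varphi_\sigma=0$.
- If $\sigma$ lies in the support, (3.4) shows that a multiple of $\prod_{z\in Z_\sigma(j)}(t-zs)$ works.
- Otherwise b) leaves at most $j+1$ conditions in distinct directions, and these can be met.

Since $j\ge2h_j+1$, Lemma A-1 gives a form $F_{j,g}$ on $\mathbb R^4$ with these restrictions. It can be chosen as soon as $\rho_1,\dots,\rho_{h_j}$ are known.

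The function $F_{j,g}-g$ can be nonzero at only two kinds of keys. The first kind consists of the keys of level above $j$ on the edges meeting the support of $g$. By (3.3), such an edge contributes at most a fixed multiple of $1/R_\sigma$ to the squared norm. Each edge is concerned for only finitely many pairs $(j,g)$. Enlarge the $R_\sigma$ so that these contributions total at most $\varepsilon(g)^2/2$ for every pair. The $R_\sigma$ are now final.

The second kind consists of $x_i$ and the auxiliary keys of the edges starting at $i$, for $i>h_j$. These keys have length at most $\beta_i\rho_i$, where $\beta_i$ is already determined. Choose the $\rho_i$ successively. When $\rho_i$ is to be chosen, only finitely many pairs $(j,g)$ have $h_j<i$. Their forms are known and vanish at the origin. Take $\rho_i$ so small that $\beta_i\rho_i\le1/i$ and that $F_{j,g}^2\le2^{-i-1}\varepsilon(g)^2$ on the ball of radius $\beta_i\rho_i$, for all these pairs.

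The keys accumulate only at the origin, so the support is compact. Moreover $\|F_{j,g}-g\|\le\varepsilon(g)$. Since $P_{W_j}\delta_i$ is zero or equals $g_ig$ for the block containing $i$, we have

$$\|(I-P_j)P_{W_j}\delta_i\|\le\varepsilon_i/2 .$$

Together with (3.5), this proves (3.1). ∎

## 4. A Slow Chain Family

The error will be passed along an orthonormal sequence by approximate quarter turns, as in the examples of Hundal (2004) and Paszkiewicz (2012). Each turn is produced by a closed loop of projections, which rotates a plane through the area enclosed. This is the classical geometric phase (Pancharatnam, 1956). A loop of $q$ steps loses only $O(1/q)$ per unit of rotation.

The difficulty is that a subspace, once introduced, acts in every later sweep. All the loops therefore run together, and their speeds must be adjusted simultaneously.

**Lemma 4.1**

*Let $e,e',f$ be orthonormal, and define $J$ on the plane of $e,e'$ by $Je=e'$, $Je'=-e$. For $0<\omega\le1$ and an integer $q\ge2$, put*

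$$\gamma(\phi)=\sqrt{\omega/\pi}\,\big[(\cos\phi-1)e+(\sin\phi)e'\big],\qquad\gamma_l=\gamma\Big(\frac{2\pi l}{q-1}\Big),\quad0\le l<q .$$

*Project a vector successively on the orthogonal complements of $f+\gamma_0,\dots,f+\gamma_l$. If its component in the plane was $u$, that component becomes $G_lu$, where $G_l$ is a contraction. With an absolute constant $C_0$,*

$$\|G_l-I\|\le C_0\omega,\qquad\|G_{q-1}-I-\omega J\|\le C_0\omega(\omega+1/q). \tag{4.1}$$

*Proof:* Since $\gamma_0=0$, the first projection only removes the $f$-component. Thus the result depends on $u$ alone, and $G_l$ is a contraction. After projection $l$, the component in the span of $e,e',f$ has the form $u_l-\langle u_l,\gamma_l\rangle f$. Direct substitution gives

$$u_l=(I-X_l)u_{l-1},\qquad X_l=\frac{\gamma_l(\gamma_l-\gamma_{l-1})^*}{1+\|\gamma_l\|^2}.$$

We have $\|\gamma_l\|^2\le4\omega/\pi$ and $\sum\|X_l\|\le4\omega$. This yields the first estimate, and also

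$$G_{q-1}=I-\sum_l\gamma_l(\gamma_l-\gamma_{l-1})^*+O(\omega^2).$$

The sum differs by at most $4\pi\omega/(q-1)$ from $\int_0^{2\pi}\gamma(\phi)\gamma'(\phi)^*d\phi=-\omega J$. ∎

**Theorem 4.1**

*Let the schedule satisfy* (1.4). *There is a constant $C$, depending only on $c$, such that for every $0<\eta<1$ and $M\ge0$ some chain family has the following property. If the iteration is run with $W_j$ in place of $V_j$ and with initial error $\delta_1$, the error $u_N$ after $N$ sweeps satisfies*

$$\|u_N\|\ge(1-\eta)e^{-C\Lambda(M,N)}\qquad\text{for all }N. \tag{4.2}$$

*Moreover, each coordinate of the error is nonzero at only finitely many steps.*

*Proof:* a) *Construction.* Put $\Gamma=c^{2h}$, where the absolute integer $h\ge120$ is so large that $6C_0/(\Gamma-2)\le1/100$. Say that the degree *rises* at sweep $s$ if $k_s>k_{s-1}$. By (1.4) there are sweeps $s_1<s_2<\cdots$ at which it rises, with $s_1$ as large as we please and

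$$\Gamma s_n<s_{n+1}\le c\Gamma s_n .$$

Put $s_0=0$. *Stage $n$* consists of the sweeps $s_{n-1}<N\le s_n$.

Let $b_n=\lfloor\sqrt{s_n}\rfloor$ and $\kappa_n=k_{b_n}$ for $n\ge1$, and put $\kappa_0=\kappa_1$. Since $b_{n+1}\ge c^hb_n$, condition (1.4) gives, for large $s_1$,

$$120n\le\kappa_n<k_{s_n}\qquad(n\ge1).$$

Let $q_n$ be the largest power $2^a\le\kappa_n/4$ with $a\equiv n\pmod2$. Then $q_n>\kappa_n/16$ and $q_n\le q_{n+2}$. For parameters $\theta_n\in[\pi/4,3\pi/4]$, to be chosen in c), put

$$\omega_n=\theta_n/(s_n-s_{n-1})\le3/s_n .$$

Write $e_n=\delta_{2n-1}$ and $f_n=\delta_{2n}$. There are two kinds of blocks.

*Loops.* Apply Lemma 4.1 to $e_n,e_{n+1},f_n,\omega_n,q_n$, and call its generator $J_n$. For $0\le l<q_n$, the normalized vector $f_n+\gamma_l$ is a block of $W_{2(q_n+l)}$.

*Deletions.* The vectors $e_n$ and $f_n$ are blocks of every $W_j$ with $j\ge k_{s_n}$.

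Loop $n$ uses even degrees in $[2q_n,4q_n)$. Two loops that share a degree have indices of the same parity, and hence disjoint supports. The deletions of $e_n,f_n$ occur at higher degrees than all loops of index at most $n$. Finally, a block of loop $n$ or deletion $n$ has degree greater than $\kappa_n/8\ge15n$, and its support is an interval in $[1,3n]$. So this is a chain family.

The coordinates $e_n,f_n$ are deleted at the end of sweep $N$ exactly when $N\ge s_n$. At the start of a sweep of stage $n$, therefore, all coordinates $e_\nu,f_\nu$ with $\nu<n$ vanish. During the sweep, a coordinate with $\nu\le n-3$ could become nonzero only if loops $n-1$, $n-2$, $n-3$ acted in this order. That is excluded by $q_{n-3}\le q_{n-1}$. This proves the last assertion of the theorem.

b) *One sweep.* Let $H_n$ be the closed span of the $e_\nu$ with $\nu\ge n$, and let $\Pi_n$ project on it. Put $w_N=\Pi_1u_N$.

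By Lemma 4.1, the part of loop $\nu$ performed in sweep $N$ acts on the $H_1$-component as a contraction $G_{\nu,N}$. This contraction changes only the coordinates $e_\nu,e_{\nu+1}$. It is the identity if the loop has not begun, and the loop is complete if $N\ge b_\nu$. Loops that share degrees may be performed one after another, and all deletions may be postponed to the end of the sweep.

Let $N$ belong to stage $n$, so that $w_{N-1}\in H_n$. The loops $\nu\le n-2$ may be omitted. Those that precede loop $n-1$ act trivially, and those that follow it change only coordinates about to be deleted. Let $A_N:H_n\to H_n$ be the product of the remaining $G_{\nu,N}$, in their order, followed by $\Pi_n$. Then

$$w_N=A_Nw_{N-1}\quad(N<s_n),\qquad w_{s_n}=\Pi_{n+1}A_{s_n}w_{s_n-1}. \tag{4.3}$$

Extend each $J_\nu$ by zero outside its plane. The operator $K_n=\sum_{\nu\ge n}\omega_\nu J_\nu$ on $H_n$ is bounded and skew-symmetric, so $\exp K_n$ is orthogonal. Expand the product $A_N$ to first order by (4.1), using

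$$\sum_{\nu\ge n-1}\omega_\nu=O(1/s_n),\qquad\Pi_nJ_{n-1}\Pi_n=0 .$$

For $n=1$ the terms of index $0$ are absent. The result is

$$\|A_N-\exp K_n\|\le r_N:=C_1\Big(\frac1{s_n\kappa_{n-1}}+\frac1{s_n^2}+\sum_{\nu:\,b_\nu>N}\frac1{s_\nu}\Big), \tag{4.4}$$

where $C_1$ depends only on $c$. The three terms come from the errors $\omega_\nu/q_\nu$, the terms of second order, and the incomplete loops.

Summed over all sweeps, the last two terms in the bracket give at most $\sum_\nu(1+b_\nu)/s_\nu\le4s_1^{-1/2}$. Summed over stage $n$, the first term gives at most $1/\kappa_{n-1}$. Take $s_1$ so large that the sum of the $r_N$ over any one stage is at most $1/100$. All these estimates are uniform in $\theta=(\theta_n)$.

c) *Choice of the angles.* Put

$$\lambda_n=\|w_{s_{n-1}}\|,\qquad z_n=A_{s_n}w_{s_n-1},\qquad\alpha_n(\theta)=\langle z_n,e_n\rangle .$$

Thus $\alpha_n$ is the amplitude removed by $\Pi_{n+1}$ in (4.3). I claim that, for every $\theta$ and $n$,

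$$\|z_n-\lambda_n(\cos\theta_n\,e_n+\sin\theta_n\,e_{n+1})\|\le\lambda_n/25. \tag{4.5}$$

This inequality implies $\lambda_{n+1}\ge\langle w_{s_n},e_{n+1}\rangle\ge\lambda_n/2$.

Assume (4.5) for all smaller indices. Since $w_0=e_1$, we then have $\langle w_{s_{n-1}},e_n\rangle>0$ and $\lambda_\nu\le2^{n-\nu}\lambda_n$ for $\nu<n$. Only loop $n$ can increase the norm of the component in $H_{n+1}$. In one sweep of stage $\nu$, it does so by at most $C_0\omega_n\lambda_\nu$. Hence

$$\|\Pi_{n+1}w_{s_{n-1}}\|\le C_0\omega_n\sum_{\nu<n}s_\nu\lambda_\nu\le3C_0\lambda_n\sum_{i\ge1}(2/\Gamma)^i\le\lambda_n/100 .$$

It follows that $\|w_{s_{n-1}}-\lambda_ne_n\|\le\lambda_n/50$.

By (4.4), the product of the contractions $A_N$ over stage $n$ is within $1/100$ of $\exp((s_n-s_{n-1})K_n)$. Since the generators are skew-symmetric, the distance from this operator to $\exp(\theta_nJ_n)$ is at most

$$s_n\sum_{\nu>n}\omega_\nu\le3/(\Gamma-1)\le1/100 .$$

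Adding the three errors proves (4.5).

By (4.5), $\alpha_n>0$ when $\theta_n=\pi/4$, and $\alpha_n<0$ when $\theta_n=3\pi/4$. Each $\alpha_n$ is a continuous function of finitely many parameters. Consider the map that replaces every $\theta_n$ by the point of $[\pi/4,3\pi/4]$ nearest to $\theta_n+\alpha_n(\theta)$. It is continuous on the compact convex product of these intervals, so it has a fixed point by the Schauder–Tychonoff theorem. The signs at the endpoints force $\alpha_n=0$ there for every $n$. Fix this $\theta$.

d) *The estimate.* Now $w_N=A_Nw_{N-1}$ for all $N$, and (4.4) gives

$$\|u_N\|\ge\|w_N\|\ge\prod_{t\le N}(1-r_t)\ge\exp\Big(-2\sum_{t\le N}r_t\Big).$$

For $\nu\ge2$,

$$\Lambda(b_{\nu-1},b_\nu)\ge\frac{b_\nu-b_{\nu-1}}{(b_\nu+1)(\kappa_\nu+1)}\ge\frac1{4\kappa_\nu}.$$

If $N$ is in stage $n$, then $b_\nu<N$ for $\nu<n$. Consequently

$$\sum_{t\le N}r_t\le C_1\big(2/\kappa_1+4s_1^{-1/2}+4\Lambda(b_1,N)\big).$$

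If $s_1$ was taken large enough, then $b_1\ge M$, and (4.2) follows with $C=8C_1$. ∎

## 5. The Critical Growth of the Degree

The chain family of Section 4 can now be replaced by actual keys.

**Theorem 5.1**

*Let the schedule satisfy* (1.4), *let $C$ be as in Theorem 4.1, and let $0<\eta<1$ and $M\ge0$. There is $p_0$ with the following property. For every $p\ge p_0$ and $\varepsilon>0$ there are a compactly supported distribution of keys in $\mathbb R^4$ and a form $y$ of degree $p$, with $\|y\|\le1$, such that*

$$\|y-y_N\|\ge(1-\eta)e^{-C\Lambda(M,N)}-\varepsilon\qquad\text{for all }N. \tag{5.1}$$

*In particular, if also $\Lambda(0,\infty)<\infty$, there are such data with $y\neq0$ and $\|y-y_N\|\ge0.99\,\|y\|$ for all $N$, although $\hat y=y$.*

*Proof:* Take the chain family of Theorem 4.1, and choose $p_0$ so that $\delta_1\in W_p$ for $p\ge p_0$. Let $n_i<\infty$ be the number of steps of its orbit whose input has a nonzero $i$-th coordinate. Choose $\varepsilon_i>0$ with $\varepsilon_1+\sum_in_i\varepsilon_i\le\varepsilon$, and apply Theorem 3.1.

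Compare the two iterations step by step, both starting from $\delta_1$. All steps are contractions. If $u$ is the input of a step of degree $j$ in the chain family, this step increases the distance between the orbits by at most

$$\|(P_j-P_{W_j})u\|\le\sum_i|\langle u,\delta_i\rangle|\,\varepsilon_i .$$

Since $\|u\|\le1$, we obtain $\|T_N\cdots T_1\delta_1-u_N\|\le\sum_in_i\varepsilon_i$. The form $y=P_p\delta_1$ satisfies $\|y\|\le1$ and $\|y-\delta_1\|\le\varepsilon_1$. Now (5.1) follows from (4.2).

For the last assertion, take $M$ large and $\eta,\varepsilon$ small. ∎

Failure of convergence requires infinitely many keys. With finitely many keys the spaces $V_0+\dots+V_k$ stabilize, and all late sweeps contract the resulting space by a common factor less than one. That factor depends on the data, however. The next theorem gives the rate that can be guaranteed in Poggio's finite setting.

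Let $\mathcal E_N(p)$ be the supremum of $\|y-y_N\|/\|y\|$ over all finite lists of keys in $\mathbb R^r$, repetitions allowed, and all nonzero $y\in V_p$.

**Theorem 5.2**

*Let $r\ge4$ and let the schedule satisfy* (1.4). *For every sufficiently large $p$ and all $N$,*

$$\tfrac12\,e^{-C\Lambda(0,N)}\le\mathcal E_N(p)\le C'e^{-\Lambda(0,N)/12}, \tag{5.2}$$

*where $C$ depends only on $c$, and $C'$ only on $p$ and the schedule.*

*Proof:* The upper bound is (2.1) with $v=y$.

For the lower bound, fix $N$ and use Theorem 5.1 with $\eta=\frac12$ and $M=0$, regarding $\mathbb R^4$ as a subspace of $\mathbb R^r$. The distribution constructed there has countable support. It is therefore a limit, in total variation, of distributions with rational masses on finite subsets of that support. These are finite lists of keys.

The polynomials of degree at most $\max(p,k_N)$, restricted to the support, form a finite-dimensional space. On this space the approximating inner products converge to a positive definite one. Hence the projections used in the first $N$ sweeps converge, and so do the errors. Letting $\varepsilon\to0$ completes the proof. ∎

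**Theorem 5.3**

*Let $r\ge4$.*

a) *A schedule satisfying* (1.4) *always converges if and only if $\sum_N1/(N(k_N+1))=\infty$.*

b) *Let $\bar k_N$ be any nondecreasing sequence of nonnegative integers. Every schedule with $k_N\le\bar k_N$ always converges if and only if $\sum_N1/(N(\bar k_N+1))=\infty$.*

*Both statements remain true if only bounded keys and polynomial outputs are admitted.*

*Proof:* Part a) and the sufficiency in b) follow from Theorems 2.1 and 5.1.

Suppose that the series in b) converges. By condensation, $\sum_a1/(\bar k_{2^a}+1)<\infty$. Its terms are nonincreasing, so $\bar k_N/\log N\to\infty$. Put

$$k_N=\min\big(\bar k_N,\ \lfloor\bar k_N/2\rfloor+\lfloor\log_2N\rfloor\big).$$

This is a schedule, and for large $N$ the minimum is the second expression. Thus (1.4) holds with $c=2$. Also $k_N+1\ge(\bar k_N+1)/2$, so $\Lambda(0,\infty)<\infty$ and Theorem 5.1 applies. ∎

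For example, $k_N=\lfloor(\log N)^\alpha\rfloor$ always converges for $0<\alpha\le1$. For $\alpha>1$ it satisfies (1.4), and it fails on some data. The simplest choice, one new degree in every sweep, fails as well.

Condition (1.4) cannot simply be dropped from a). Start with one sweep of degree zero. Then, for $a=1,2,\dots$, hold the degree at $2^a$ for $16^aM_a$ sweeps, where $M_a$ is the number of preceding sweeps. This period contributes $O(a2^{-a})$ to (1.3), so the series converges.

On the other hand, in the proof of Theorem 2.1 we have $S_{M_a}^2\le2(M_a+1)\Phi_0$. By (A-1), the orbit of any fixed polynomial has squared norm $O(2^{-a})$ at the end of period $a$. By density, this schedule always converges.

## 6. Conclusion

Degree-by-degree correction can reach the optimal nonlinear association in a single run. For bounded keys it suffices that the degree tend to infinity so slowly that the series (1.3) diverges. With four or more key components, no weaker restriction on the size of the degree gives this guarantee, even when the output is a single homogeneous polynomial.

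The restriction is tied to the order of the corrections. If each sweep goes from degree $0$ up to $k_N$ and then back down, its operator is $T_N^*T_N$. These operators form a decreasing sequence of positive contractions. Theorem A-3, which is due to Ando, Miyamoto, and Ozawa, then gives convergence for every schedule.

Three questions are left open: the critical growth for $r\le3$, the best constants in the exponents of (5.2), and an exact criterion for individual schedules that violate (1.4).

## Appendix

The following elementary lemma is related to the regularity bounds for subspace arrangements of Derksen and Sidman (2002). The tree and the vectors $\xi_v$ are those of Section 3. The *plane* of an edge is the span of the vectors at its two ends.

**Lemma A-1**

*Let $j\ge2h+1$. Suppose that a form of degree $j$ is given on the plane of each edge starting at an index at most $h$, and that these forms agree at common vertices. Then they are the restrictions of one form of degree $j$ on $\mathbb R^4$.*

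*Proof:* There are $2h$ edges and $2h+1$ vertices. For each vertex $v$, some product of $j$ linear forms equals $1$ at $\xi_v$ and vanishes at the other $2h$ vertices. After subtracting a combination of these products, we may assume that all the given forms vanish at the vertices.

By linearity, it is enough to obtain $s^at^b$, with $a,b\ge1$ and $a+b=j$, on one plane $\{s\xi_i+t\xi_v\}$, and zero on all the others. Extend the $j$ linear factors separately to $\mathbb R^4$, using the independence of any four vertex vectors.

Extend one factor $s$ so that it vanishes at the other neighbours of $v$, of which there are at most two. It then vanishes on all the other planes through $\xi_v$. Extend one factor $t$ in the same way at $i$. At most $2h-1\le j-2$ edges are disjoint from $\{i,v\}$. Assign to each of them a different remaining factor, and extend that factor by zero on its plane. Extend any unused factors arbitrarily. The product has the required restrictions. ∎

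Two known results were used in the remarks at the end of Section 5 and in Section 6. None of the theorems of Sections 2–5 depends on them.

**Theorem A-2** (Swartworth *et al.*, 2023)

*There is an absolute constant $C_2$ such that, for orthogonal projections $P_0,\dots,P_k$ in a Euclidean space, $T=(I-P_k)\cdots(I-P_0)$, and every vector $w$ and $n\ge1$,*

$$\frac1{k+1}\sum_j\|P_jT^nw\|^2\le C_2\frac{(k+1)^2}{n}\|w\|^2 .$$

Reversing the order of the projections and taking adjoints gives, for $v_j$ in the range of $P_j$,

$$\Big\|T^n\sum_jv_j\Big\|^2\le C_2\frac{(k+1)^3}{n}\sum_j\|v_j\|^2. \tag{A-1}$$

**Theorem A-3** (Ando, Miyamoto, and Ozawa, 2024)

*If $B_1\ge B_2\ge\cdots$ are positive contractions on a separable Hilbert space, then $B_N\cdots B_1$ converges strongly to the projection on their common fixed space.*
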